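\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\origin}{\mathbf{0}}
\newcommand{\Nna}{N_{\mathsf{na}}}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{Query Thresholds for Local Decoding of Lifted Affine-Invariant Codes from Random Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symbol of a long lifted affine-invariant code can be corrected with a number of queries independent of the length, even after transmission over the $q$-ary symmetric channel with error probability $\frac{q-1}{q}-\epsilon$. This work determines that number. For every fixed non-trivial linear base code, fixed decoding error probability and $\epsilon\to0$, it is $(c+o(1))\epsilon^{-2}\log^r\frac1\epsilon$, where $c$ and $r$ are read off from the dimension of the lifts. Below this threshold, no adaptive algorithm is asymptotically better than guessing. Further, for binary Reed-Muller codes of order $r\to\infty$ and fixed $\epsilon$, the number of queries is $4^{r+o(r)}$, and for non-adaptive decoders the term of order $\sqrt r$ in the exponent is found exactly.
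\end{abstract}

\section{Introduction}
Reed-Muller (RM) codes are the standard example of codes in which one symbol can be corrected by reading a few others. Lifted affine-invariant codes~\cite{GKS} share this feature. Such a code consists of the functions on $\F_Q^m$ that restrict to words of a given base code on all $t$-dimensional affine subspaces, or \emph{flats}. Holzbaur and Polyanskii~\cite{HP} showed that the locality survives random errors of any rate $\frac{q-1}{q}-\epsilon$. For the lift of the single parity-check (SPC) code of length $Q$, their majority vote over lines corrects a symbol with $O(\epsilon^{-(2Q-2)})$ queries. In the same theorem, they prove that this code has dimension $\Theta(m^{Q-2})$.

We ask how many queries are really needed, and find that the dimension gives the answer. For a fixed non-trivial linear base code, the dimension $k(m)$ of the lift is a polynomial in $m$, say of degree $r$. In Section~\ref{sec:high}, we show that as $\epsilon\to0$ local decoding has a sharp threshold at
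\begin{equation}\label{eq:threshold}
N^*=\frac{k\big(2\log_Q\frac1\epsilon\big)\ln q}{C}=\Theta\Big(\epsilon^{-2}\log^r\frac1\epsilon\Big)
\end{equation}
queries, where $C$ is the channel capacity. For fixed $\eta>0$, a non-adaptive decoder with $(1+\eta)N^*$ queries succeeds with probability $1-o(1)$. An adaptive algorithm with $(1-\eta)N^*$ queries cannot even distinguish its input from pure noise, however long the code is. Then, in Section~\ref{sec:constant}, we fix $\epsilon\in(0,\frac12)$ and let the base code grow. For binary RM codes of order $r\to\infty$ and a fixed decoding error probability, the optimal non-adaptive decoder makes
\[
2^{\,2r+\Phi^{-1}(H_2(1/2-\epsilon))\sqrt{2r}+o(\sqrt r)}
\]
queries, where $\Phi$ is the standard normal distribution function and $H_2$ the binary entropy. For adaptive decoders we prove only the first-order statement $4^{r+o(r)}$. Both thresholds have the same meaning: to the stated accuracy, one has to read as many symbols as there are in a flat on which the rate of the code equals the capacity.

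Upper bounds of this kind are close to known capacity results. Binary RM codes achieve capacity at low order~\cite{ASW} and at constant rate~\cite{RP,AS}, and a local decoder may apply these theorems to one flat. The main contribution here is the converse, which has to cover all query patterns. The best lower bound we know of for a fixed base code is the coin-testing bound $\Omega(\epsilon^{-2}\log\frac1\delta)$ for error probability $\delta$, which also underlies lower bounds for local list decoding~\cite{RSV}. It does not depend on the code. For full-length binary RM codes, Pathegama and Barg~\cite{PB} proved that a noisy random codeword is asymptotically uniform if the rate exceeds $4\epsilon^2$ bits, which is more than the capacity. A sharp query bound requires such a statement down to the capacity and for arbitrary sets of positions, which have no symmetry. We obtain it from two comparison results, Lemmas~\ref{lem:fold} and~\ref{lem:transfer}, that reduce arbitrary queries to a flat.

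As an example, take the binary lift of the SPC code of length $Q=4$. The vote of~\cite{HP} reads on the order of $\epsilon^{-6}$ symbols, whereas the optimum is asymptotically $\frac{\ln2}{2}\epsilon^{-2}\log_2^2\frac1\epsilon$. Our results concern queries only. The lower bounds allow unlimited computation, and the decoders that attain them use exhaustive search on a flat.

\section{Preliminaries}
Let $q=p^l$ for a prime $p$, let $\F_Q$ be an extension of $\F_q$, and let $\Tr:\F_q\to\F_p$ be the trace. Put $\omega\coloneqq e^{2\pi\mathrm{i}/p}$. A function $f:\F_Q^j\to\F_q$ is identified with its polynomial $\sum f_\bd\bx^\bd$, where $\bd\in\{0,\dots,Q-1\}^j$, and $\deg(\bd)\coloneqq\sum d_i$. Entropy $H$ and mutual information $I$ are measured in nats, and $H_2$ in bits. For a random variable $Y$ with values in a finite set, $D(Y)$ is the Kullback-Leibler divergence of its law from the uniform law on that set. Closeness of laws refers to total variation. By Pinsker's inequality, it follows from vanishing divergence. We often use that a uniformly random affine map takes pairwise independent uniform values.

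A \emph{base code} is an $\F_q$-linear code $\cF\subseteq\{\F_Q^t\to\F_q\}$ invariant under affine permutations. It is then closed under composition with all affine maps $\F_Q^t\to\F_Q^t$~\cite[App.~A]{GKS}. We always assume that $\cF$ is \emph{non-trivial}, i.e., it is not the whole space and it contains a non-constant function.

\begin{definition}[Lifted Code, cf.~{\cite[Def.~1.1]{GKS}}]
For $j\ge0$, the code $\cL_j$ consists of all $f:\F_Q^j\to\F_q$ such that $f\circ A\in\cF$ for every affine map $A:\F_Q^t\to\F_Q^j$. Put $k(j)\coloneqq\dim_{\F_q}\cL_j$, $K_j\coloneqq k(j)\ln q$ and $\cT_j\coloneqq\{\Tr f:f\in\cL_j\}$.
\end{definition}

These codes contain the constants. If $h\in\cL_j$ and $A:\F_Q^m\to\F_Q^j$ is affine, then $h\circ A\in\cL_m$. In particular, a uniform word of $\cL_m$ restricts to a uniform word of $\cL_j$ on each $j$-dimensional flat.

The channel adds to each symbol an independent copy of a variable $Z$, which is $0$ with probability $\frac1q+\epsilon$ and is otherwise uniform on $\F_q^*$. With $\theta\coloneqq\frac{q\epsilon}{q-1}$ we have $\E\,\omega^{\Tr(\alpha Z)}=\theta$ for $\alpha\ne0$. The capacity is $C=\ln q-H(Z)$, and $C\sim\frac{q^2\epsilon^2}{2(q-1)}$ as $\epsilon\to0$.

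\begin{definition}
A \emph{local decoder} for $\cL_m$ is a randomized algorithm that is given $\ba\in\F_Q^m$, queries a noisy version of $f\in\cL_m$ at distinct positions other than $\ba$, and outputs a guess for $f(\ba)$. Its \emph{transcript} consists of its coins and the answers. Let $N(\epsilon,\delta)$ be the least $N$ such that, for some $m$, a decoder with at most $N$ queries errs with probability at most $\delta$ for every $f$. Define $\Nna(\epsilon,\delta)$ likewise for decoders whose queries do not depend on the answers.
\end{definition}

A decoder for $\cL_m$ gives one for every larger $m$, so $N(\epsilon,\delta)$ is the query complexity of all sufficiently long lifts. A decoder can add a random codeword to its input and subtract it from its output. Hence we may take $f$ to be uniform throughout.

The following lemma extends the zero-sum argument of~\cite{HP} to arbitrary base codes.

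\begin{lemma}\label{lem:basic}
Every non-zero word of $\cT_j$ or $\cL_j$ has relative weight at least $\Delta\coloneqq2^{-t(Q-1)}$. Further, $k(j)$ is a polynomial in $j$ of some degree $r\ge1$.
\end{lemma}
\begin{proof}
The translations form a $p$-group acting on the non-zero space $\cF^\perp$, so they fix a non-zero vector, which must be constant. Thus every $f\in\cL_j$ satisfies
\[
\sum_{\by\in\F_Q^t}f(\bb_0+y_1\bb_1+\dots+y_t\bb_t)=0
\]
for all $\bb_0,\dots,\bb_t$. The left side has degree less than $Q$ in each coordinate of each $\bb_i$, so its coefficients vanish. That is, whenever $\bd=\be_0+\dots+\be_t$,
\[
f_\bd\binom{\bd}{\be_0,\dots,\be_t}\prod_{i=1}^t\sum_{y\in\F_Q}y^{\deg(\be_i)}=0 .
\]
Use the base-$p$ digits to write $\bd$ as a carry-free sum of terms, each a power of $p$ times a unit vector. Suppose that there are at least $t(Q-1)$ terms. Any $Q-1$ integers have a non-empty subfamily whose sum is divisible by $Q-1$. So disjoint groups of terms give $\be_1,\dots,\be_t$ whose degrees are positive multiples of $Q-1$. Each sum over $y$ is then $-1$, and the multinomial coefficient is non-zero by Lucas' theorem. Hence $f_\bd=0$.

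It follows that $\Tr f$, written in $\F_p$-coordinates, has degree less than $t(Q-1)$. A non-zero polynomial function of degree $d$ over $\F_p$ has relative weight at least $2^{-d}$. This proves the bound for $\cT_j$, and for $\cL_j$ we apply it to a non-zero $\Tr(\alpha f)$.

Substituting zero for a variable preserves $\cL_j$. By inclusion-exclusion, the monomials of $f$ that involve exactly a given set of variables form a codeword. Therefore $k(j)=\sum_ia_i\binom ji$, where $a_i$ is the dimension of the space of words of $\cL_i$ whose monomials involve all $i$ variables. We have shown that $a_i=0$ for $i\ge t(Q-1)$. Finally, $k(t)>k(0)=1$.
\end{proof}

\section{High-Error Local Decoding}\label{sec:high}
In this section the base code is fixed and $\epsilon\to0$. We first show that evenly spread observations of a short lift either almost determine the codeword or look like pure noise. We then simulate an arbitrary adaptive algorithm for a long lift from such observations.

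Put $K\coloneqq k(2\log_Q\frac1\epsilon)\ln q$, so that $N^*=K/C$. In the next two lemmas, $j=(2+o(1))\log_Q\frac1\epsilon$. Thus $K_j\sim K=\Theta(j^r)$.

\begin{definition}
A sequence $\bz_1,\dots,\bz_N\in\F_Q^j$ is \emph{$\Lambda$-even} if no point occurs more than $\Lambda N/Q^j$ times. The \emph{bias} of $u\in\cT_j$ on the sequence is $\beta(u)\coloneqq\frac1N\sum_i\omega^{u(\bz_i)}$.
\end{definition}

The first lemma is an analogue of the weight distribution bounds for RM codes in~\cite{KLP,ASW}.

\begin{lemma}\label{lem:bias}
Fix $\Lambda$. On a $\Lambda$-even sequence, at most $e^{o(K)}$ words $u\in\cT_j$ have $|\beta(u)|\ge\gamma\coloneqq K^{-2}$.
\end{lemma}
\begin{proof}
Let $s=O(\log j)$ be minimal with $Q^s\ge16p^2\Lambda/(\Delta\gamma^2)$, and let $A:\F_Q^j\to\F_Q^{j-s}$ be a uniform affine map. For $\by\in\F_Q^{j-s}$ put
\[
\beta_\by(u)\coloneqq\frac{Q^{j-s}}{N}\sum_{i:\,A(\bz_i)=\by}\omega^{u(\bz_i)} .
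\]
By pairwise independence, this has mean $\beta(u)$ and variance at most $\Lambda Q^{-s}$. Call $u$ \emph{regular} if $|\beta_\by(u)-\beta(u)|>\frac{\gamma}{2p}$ for less than a fraction $\Delta/2$ of all $\by$. By the inequalities of Chebyshev and Markov, each $u$ is regular with probability at least $\frac12$. Fix $A$ such that at least half of the words with $|\beta(u)|\ge\gamma$ are regular, and let $U$ be the set of these regular words.

Suppose that $u,u'\in U$ and $u'=u+v\circ A$ with $v\in\cT_{j-s}$. Then $\beta_\by(u')=\omega^{v(\by)}\beta_\by(u)$. For more than a fraction $1-\Delta$ of all $\by$, the argument of $\omega^{v(\by)}$ is therefore within $2\arcsin\frac1{2p}<\frac\pi p$ of the argument of $\beta(u')/\beta(u)$. This determines $v(\by)$, so $v$ is constant by Lemma~\ref{lem:basic}. Hence the map $(u,v)\mapsto u+v\circ A$ from $U\times\cT_{j-s}$ to $\cT_j$ is at most $p$-to-one. The kernel of $\Tr$ on $\cL_{j-s}$ embeds in its kernel on $\cL_j$, and so
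\[
|U|\le p\,\frac{|\cT_j|}{|\cT_{j-s}|}\le p\,q^{k(j)-k(j-s)}=e^{O(j^{r-1}\log j)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dichotomy}
Fix $\Lambda,\eta>0$. Let $\bz_1,\dots,\bz_N$ be $\Lambda$-even with $NC\le3K$. Let $h\in\cL_j$ be uniform and $Y_i=h(\bz_i)+Z_i$ with independent noise. Then
\begin{equation}\label{eq:balance}
D(Y)=NC-K_j+H(h\mid Y).
\end{equation}
If $H(h\mid Y)\ge\eta K$, then both $D(Y)$ and $\frac1N\sum_iI(h(\bz_i);Y)$ are $o(1)$.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:balance} follows from $K_j-H(h\mid Y)=I(h;Y)=H(Y)-NH(Z)$.

Let $u\coloneqq\Tr h$ and let $\pi_Y$ be its posterior law. Multiplying $h$ and the noise by $\alpha\in\F_q^*$ preserves their joint law, and $l$ of the words $\Tr(\alpha h)$ determine $h$. Thus $H(u\mid Y)\ge\eta K/l$. If $P$ denotes the law of $Z$, then
\[
\pi_Y(u)=\frac{\sum_{c\in\cL_j,\,\Tr c=0}\prod_iP(Z_i-c(\bz_i))}{\sum_{c\in\cL_j}\prod_iP(Z_i-c(\bz_i))}.
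\]
So $-\ln\pi_Y(u)$ is a function of the noise with mean $H(u\mid Y)$, and changing one $Z_i$ changes it by $O(\epsilon)$. Since $N\epsilon^2=O(K)$, McDiarmid's bounded differences inequality gives
\[
\Pr\big\{\pi_Y(u)>e^{-\eta K/(2l)}\big\}\le e^{-\Omega(K)} .
\]
Draw $u'$ from $\pi_Y$, independently of $u$ given $Y$. The same bound holds for $u'$. Given $(Y,u)$, Lemma~\ref{lem:bias} leaves $e^{o(K)}$ values of $u'$ with $|\beta(u-u')|\ge\gamma$. Those of posterior probability at most $e^{-\eta K/(2l)}$ have total mass $e^{-\Omega(K)}$. Consequently,
\[
\frac1N\sum_i\E\big|\E[\omega^{u(\bz_i)}\mid Y]\big|^2=\E\beta(u-u')\le\gamma+e^{-\Omega(K)} .
\]
Put $\chi_i\coloneqq\sum_{\alpha\ne0}\E|\E[\omega^{\Tr(\alpha h(\bz_i))}\mid Y]|^2$. By the symmetry in $\alpha$, the average of the $\chi_i$ is $O(K^{-2})$. Bounding the divergence by the $\chi^2$-divergence and using Parseval's identity, we get $I(h(\bz_i);Y)\le\chi_i$. Together with Jensen's inequality, the same bound gives $I(Y_i;Y_1,\dots,Y_{i-1})\le\theta^2\chi_i$. The sum of the latter terms is $D(Y)$, which is therefore $O(\theta^2NK^{-2})=o(1)$.
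\end{proof}

\begin{definition}\label{def:fold}
Consider an adaptive algorithm that makes at most $N$ distinct queries in $\F_Q^m$, and let $B\coloneqq\lceil N/Q^j\rceil$. Choose $h\in\cL_j$, $f_0\in\cL_m$ and an affine map $A:\F_Q^m\to\F_Q^j$ uniformly and independently. Put $f\coloneqq f_0+h\circ A$ and
\[
Y_{\bz,b}\coloneqq h(\bz)+Z_{\bz,b},\qquad \bz\in\F_Q^j,\ 1\le b\le B,
\]
with independent noise. In the \emph{folded run}, the $b$-th query $\bx$ with $A(\bx)=\bz$ is answered by $f_0(\bx)+Y_{\bz,b}$ if $b\le B$, and by a fresh uniform symbol otherwise.
\end{definition}

\begin{lemma}\label{lem:fold}
The divergence of the joint law of $f$ and the transcript in a true run from their joint law in the folded run is at most $C\sqrt{NQ^j}$.
\end{lemma}
\begin{proof}
The word $f$ is uniform and independent of $A$. Realize the true run by answering each query $\bx$ with $f(\bx)$ plus fresh noise. Its query set is then independent of $A$. Given this set, the number of queries in a fibre of $A$ has mean at most $B$ and variance at most $N/Q^j$. So the expected number of queries with $b>B$ in the true run is at most $Q^j\sqrt{N/Q^j}$.

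Now condition on $(A,f_0,h)$, the coins and the earlier answers. If $b\le B$, the next answer has the same law in both runs, since no $Y_{\bz,b}$ is used twice. If $b>B$, the divergence between its two laws is $C$. The chain rule completes the proof.
\end{proof}

We can now locate the threshold.

\begin{theorem}\label{th:high}
Fix a non-trivial base code and $\eta\in(0,1)$. Let $r$ be the degree of $k$, let $N^*$ be as in~\eqref{eq:threshold}, and let $\epsilon\to0$.
\begin{enumerate}
\item \textbf{Converse:} Let $f\in\cL_m$ be uniform. For an adaptive algorithm with at most $(1-\eta)N^*$ queries, the joint law of the transcript and $f(\ba)$ is $o(1)$-close to the law in which all answers and $f(\ba)$ are independent uniform symbols. This holds uniformly in $m$, $\ba$ and the algorithm.
\item \textbf{Decoder:} There is a non-adaptive decoder with at most $(1+\eta)N^*$ queries, all in a flat of size $O(N^*)$, whose error probability is $o(1)$.
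\item \textbf{Query complexity:} For fixed $0<\delta<1-\frac1q$, both $N(\epsilon,\delta)$ and $\Nna(\epsilon,\delta)$ are $(1+o(1))N^*$. Uniformly in $0<\delta\le\frac13$, both are
\[
\Theta\Big(\epsilon^{-2}\Big(\log^r\frac1\epsilon+\log\frac1\delta\Big)\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1) Put $N\coloneqq\lfloor(1-\eta)N^*\rfloor$ and choose $j$ with $K^3\le N/Q^j<QK^3$. The bound of Lemma~\ref{lem:fold} is at most $K^{-1/2}$, so it suffices to study the folded run. The array $Y$ is an observation of $h$ along a $1$-even sequence of length $BQ^j=(1+o(1))N$. As $D(Y)\ge0$, equation~\eqref{eq:balance} gives $H(h\mid Y)\ge\eta K/2$. By translation invariance, $I(h(\bz);Y)$ does not depend on $\bz$. Lemma~\ref{lem:dichotomy} now shows that for every $\bz$,
\[
D(Y,h(\bz))=D(Y)+I(h(\bz);Y)=o(1).
\]
Condition on $A$, $f_0$ and the coins, and take $\bz=A(\ba)$. At a cost of $o(1)$, we may replace $(Y,h(\bz))$ by a uniform array. After that, the answers and $f(\ba)=f_0(\ba)+h(\bz)$ are independent and uniform.

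2) Let $j$ be minimal with $Q^j\ge6N^*/\Delta$, and let $h$ be the restriction of $f$ to a $j$-dimensional flat through $\ba$. Query any $N_0\coloneqq\lceil(1+\eta/2)N^*\rceil$ points of this flat other than $\ba$. They form a $(6Q/\Delta)$-even sequence. By~\eqref{eq:balance}, the answers $Y$ satisfy $D(Y)\ge\eta K/4$, so Lemma~\ref{lem:dichotomy} forces $H(h\mid Y)=o(K)$.

Next, query $N_1\coloneqq\lfloor\eta N^*/3\rfloor$ further points of the flat other than $\ba$, chosen uniformly without replacement. Fix $h'\ne h$. As $N_0+N_1+1\le\Delta Q^j/2$, each new point separates $h'$ from $h$ with conditional probability at least $\Delta/2$. The Bhattacharyya coefficient of two distinct channel inputs is $1-\Omega(\epsilon^2)$. So the probability that $h'$ is at least as likely as $h$ on the second batch is at most $(1-\Omega(\epsilon^2))^{N_1}\le e^{-cK}$, for a constant $c>0$.

List the words whose posterior probability given $Y$ is at least $e^{-cK/2}$. There are at most $e^{cK/2}$ of them. Since $H(h\mid Y)=o(K)$, Markov's inequality shows that $h$ is listed with probability $1-o(1)$. Select the listed word that is most likely on the second batch and output its value at $\ba$. The union bound gives error probability $o(1)$.

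3) The first claim follows from 1) and 2). For the second, put $M\coloneqq\log^r\frac1\epsilon+\log\frac1\delta$. Maximum-likelihood decoding of a $j$-dimensional flat with $\ba$ removed errs with probability at most $\exp(K_j-\Omega(\epsilon^2Q^j))$. If $j$ is minimal with $Q^j\ge c\,\epsilon^{-2}M$, then $K_j=O(M\log^rc)$, so the error probability is at most $\delta$ for a large constant $c$. Conversely, the transcripts for the constant words $0$ and $1$ have divergence $O(\epsilon^2N)$. Telling them apart with error probability $\delta$ requires divergence at least $(1-2\delta)\ln\frac{1-\delta}\delta$. Together with 1), this gives $N=\Omega(\epsilon^{-2}M)$.
\end{proof}

\begin{remark}
We add two comments.
\begin{enumerate}
\item Let $\cF$ be the SPC code on $\F_Q$ with $Q\ge3$. By~\cite[Props.~2.3 and~2.6]{GKS}, $k(j)$ counts the tuples $\bd$ for which no non-empty group of the terms in the proof of Lemma~\ref{lem:basic} has degree divisible by $Q-1$. So $r=Q-2$, as shown in~\cite{HP}, and $a_r$ counts the zero-sum free sequences of $Q-2$ powers of $p$ modulo $Q-1$. These are exactly the constant ones. Indeed, if two entries differ, put them first. Then the second entry and the partial sums are $Q-1$ distinct non-zero residues, which is impossible. Thus $a_r=\log_pQ$ and
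\[
N^*\sim\frac{2(q-1)\ln q\,\log_pQ}{q^2\,(Q-2)!}\cdot\frac{\big(2\log_Q\frac1\epsilon\big)^{Q-2}}{\epsilon^2}.
\]
\item The decoder in part 2) examines $\exp(O(\log^r\frac1\epsilon))$ codewords. This number is independent of the code length, but it is not polynomial in $1/\epsilon$ if $r\ge2$.
\end{enumerate}
\end{remark}

\section{Constant-Error Local Decoding}\label{sec:constant}
In this section $Q=q=2$ and $\cF$ is the SPC code on $\F_2^{r+1}$, so $\cL_m$ is the RM code of order $r$. The channel is fixed and $r\to\infty$. The capacity no longer vanishes, so Lemma~\ref{lem:fold} is too weak and a different comparison is needed. Recall that $\theta=2\epsilon$, and put
\[
j(a)\coloneqq\lfloor2r+a\sqrt{2r}\rfloor,\qquad a^*(\theta)\coloneqq\Phi^{-1}\big(H_2(\tfrac{1-\theta}2)\big).
\]
By the central limit theorem, the rate $R_j\coloneqq K_j/2^j$ at $j=j(a)$ tends to $(1-\Phi(a))\ln2$. This limit exceeds $C$ exactly if $a<a^*(\theta)$.

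Write $X=(-1)^f$ and $Y=XZ$, where the $Z_\bx$ are now independent signs of mean $\theta$. A \emph{check} is a set $W$ on which every codeword sums to zero. For $S\subseteq\F_2^m$, the density of $Y_S$ with respect to the uniform law is
\begin{equation}\label{eq:density}
L_{S,\theta}(y)=\E\prod_{\bx\in S}(1+\theta y_\bx X_\bx)=\sum_{W\subseteq S}\theta^{|W|}y^W ,
\end{equation}
where $y^W\coloneqq\prod_{\bx\in W}y_\bx$. Here and below, $W$ ranges over checks only. Put $D(S,\theta)\coloneqq D(Y_S)$. Finally, let $M(Y)$ be the conditional mean of $X_\origin$ given $Y$ on $\F_2^j\setminus\{\origin\}$, and let $\mu_j(\theta)\coloneqq\E M(Y)^2$.

\begin{theorem}\label{th:constant}
Fix $\epsilon,\delta\in(0,\frac12)$ and consider binary RM codes of order $r\to\infty$.
\begin{enumerate}
\item \textbf{Arbitrary query sets:} For fixed $a<a^*(\theta)$, the law of $Y_S$ is $o(1)$-close to uniform, uniformly over all $m$ and all $S\subseteq\F_2^m$ with $|S|\le2^{j(a)}$.
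\item \textbf{Non-adaptive decoders:}
\[
\log_2\Nna(\epsilon,\delta)=2r+a^*(\theta)\sqrt{2r}+o(\sqrt r).
\]
\item \textbf{Adaptive decoders:}
\[
\log_2N(\epsilon,\delta)=2r+O(\sqrt{r\log r}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We use Lemmas~\ref{lem:flat}--\ref{lem:smooth} below. Put $w_0\coloneqq2^{2r-6\sqrt{r\ln r}}$.

1) Choose $\theta<\theta_1<\theta_2<\theta_3<1$ and $a'$ with $a<a'<a^*(\theta_3)$. Apply Lemma~\ref{lem:transfer} to the parameter $\theta_3$, with $j=j(a')$ and $\lambda=\theta_2/\theta_3$. As $2^j/|S|\ge2^{\Omega(\sqrt r)}$, its last term is $o(1)$. Lemma~\ref{lem:flat} then gives
\[
D(S,\theta_2)\le2^{2r-\Omega(\sqrt r\log r)}+o(1)=o(w_0).
\]
By this bound and Lemma~\ref{lem:checks}, both terms in Lemma~\ref{lem:smooth} tend to zero for $w=w_0$.

2) For $a>a^*(\theta)$, translate $\ba$ to the origin, read the rest of a subspace of dimension $j=j(a)$ and output the sign of $M(Y)$. The error probability is at most $(1-\mu_j)/2$, which is $o(1)$ by Lemma~\ref{lem:flat}. Conversely, fix the coins of a non-adaptive decoder so that its error probability for uniform $f$ is at most $\delta$. Let $S$ consist of its queries and $\ba$. Its output has correlation at least $\theta(1-2\delta)$ with $Y_\ba$, whereas the correlation would be zero for uniform $Y_S$. So 1) gives $|S|>2^{j(a)}$ for every fixed $a<a^*(\theta)$ and large $r$.

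3) The upper bound follows from 2). Suppose that a decoder makes at most $w_0-1$ queries. For any transcript with query set $S$ and answers $y$, Bayes' rule shows that the posterior mean of $X_\ba$ is
\[
\frac1{L_{S,\theta}(y)}\sum_{\ba\in W\subseteq S\cup\{\ba\}}\theta^{|W|-1}y^{W\setminus\{\ba\}} .
\]
By Lemma~\ref{lem:checks}, the sum is $o(1)$ and $L_{S,\theta}(y)=1+o(1)$, uniformly in the transcript. So the error probability tends to $\frac12$.
\end{proof}

The first lemma treats flats. Its averaging over subspaces follows the capacity proofs~\cite{RP,AS}. A decay of order $2^{-\Omega(\sqrt r\log r)}$, combined with a count of light codewords, was used in~\cite{AS} for the decoding error below capacity. Here it is needed for the information that leaks above capacity.

\begin{lemma}\label{lem:flat}
Fix $\theta\in(0,1)$ and $a$. If $a>a^*(\theta)$, then $\mu_{j(a)}(\theta)\to1$. If $a<a^*(\theta)$, then
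\[
D(\F_2^{j(a)},\theta)\le2^{2r-\Omega(\sqrt r\log r)}.
\]
\end{lemma}
\begin{proof}
The chain rule and the $\chi^2$-bound, applied on $\F_2^j$ as in Lemma~\ref{lem:dichotomy}, give
\begin{equation}\label{eq:area}
0\le2^j(C-R_j)+H(X\mid Y)=D(\F_2^j,\theta)\le2^j\mu_j .
\end{equation}
A sign of mean $x$ has entropy at most $\sqrt{1-x^2}$, so $H(X\mid Y)\le2^j\sqrt{1-\mu_j}$. Hence
\begin{equation}\label{eq:weak}
C-R_j\le\mu_j,\qquad R_j-C\le\sqrt{1-\mu_j}.
\end{equation}
By linearity of the code, $G\coloneqq X_\origin M(Y)$ is a function of $Z$ alone, and $\E G=\E G^2=\mu_j$. Expand $G=\sum_T\hat G(T)\phi_T(Z)$, where $\phi_T$ is the product of the standardized variables $Z_\bx$, $\bx\in T$. Put $v_d\coloneqq\sum_{|T|=d}\hat G(T)^2$. Then $v_0=\mu_j^2$ and $\sum_dv_d=\mu_j$.

Let $V$ be a uniform $j$-dimensional subspace of $\F_2^{j+s}$, and let $M_V,G_V$ be the copies of $M,G$ on $V$. A set $T$ of $d$ non-zero points spans at least $\log_2(d+1)$ dimensions, so $\Pr\{T\subseteq V\}\le(d+1)^{-s}$. The coefficient $\hat G_V(T)$ vanishes unless $T\subseteq V\setminus\{\origin\}$. By Cauchy-Schwarz,
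\[
\big(\E_V\hat G_V(T)\big)^2\le(d+1)^{-s}\,\E_V\hat G_V(T)^2 .
\]
The estimator $\E_VM_V$ thus has second moment at most $\sum_d(d+1)^{-s}v_d$, and $\E[X_\origin\E_VM_V]=\mu_j$. A second use of Cauchy-Schwarz gives
\begin{equation}\label{eq:average}
\mu_j^2\le\mu_{j+s}\Big(\mu_j^2+\sum_{d\ge1}(d+1)^{-s}v_d\Big).
\end{equation}
If $a>a^*(\theta)$, take $a'$ strictly between them, $j=j(a')$ and $s=j(a)-j$. Then $\mu_j=\Omega(1)$ by~\eqref{eq:weak}, and $\mu_{j+s}\to1$ by~\eqref{eq:average}.

Now let $a<a'<a^*(\theta)$, $j=j(a)$ and $s=j(a')-j=\Theta(\sqrt r)$. By~\eqref{eq:weak}, there are constants $\bar\theta\in(\theta,1)$ and $\eta>0$ such that $\mu_{j+s}(\vartheta)\le1-\eta$ for all $\vartheta\in[\theta,\bar\theta]$ and large $r$. Take $\vartheta\ge\theta$ with $\vartheta'\coloneqq\vartheta/(1-\frac1s)\le\bar\theta$, and put $\mu\coloneqq\mu_j(\vartheta)$ and $\mu'\coloneqq\mu_j(\vartheta')$. We claim that for large $r$,
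\begin{equation}\label{eq:growth}
\mu\ge s^{-s/4}\quad\Longrightarrow\quad\mu'\ge2^{s/2}\mu .
\end{equation}

Write the noise of mean $\vartheta$ as $Z=Z'Z''$, with independent factors of means $\vartheta'$ and $1-\frac1s$. Let $M'$ be the analogue of $M$ for the observation $XZ'$. This observation is less noisy, so $\mu'\ge\mu$. The correlation coefficient of $Z_\bx$ and $Z''_\bx$ is
\[
\tau=\vartheta'\sqrt{\frac{1-(1-1/s)^2}{1-\vartheta^2}}\ge\frac{\theta}{\sqrt s}.
\]
For $d\ge1$ put $P\coloneqq\sum_{|T|=d}\hat G(T)\phi''_T(Z'')$, where $\phi''_T$ is standardized for $Z''$. Then $\|P\|_2^2=v_d$. Conditioning on $XZ'$ and $Z''$ outside the origin gives
\[
\tau^dv_d=\E[GP]=\E[X_\origin MP]=\E[M'MP].
\]
We use hypercontractivity~\cite[Thm.~10.21]{OD}: if $P$ has degree $d$ in independent signs, each outcome of which has probability at least $\rho$, then $\|P\|_b\le(b/\rho)^{d/2}\|P\|_2$ for $b>2$. Take $\rho=\frac1{2s}$ and $b=s^2$. Since $|MM'|\le1$ and $\mu'\ge\mu\ge2^{-b}$,
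\[
\|MM'\|_{b/(b-1)}\le(\E|MM'|)^{1-1/b}\le2\sqrt{\mu\mu'} .
\]
H\"older's inequality yields $\tau^d\sqrt{v_d}\le2(2s^3)^{d/2}\sqrt{\mu\mu'}$. So $v_d\le s^{6d}\mu\mu'$ for large $s$. We insert this in~\eqref{eq:average} for $d\le\sqrt s$ and use $\sum v_d=\mu$ for larger $d$. This gives
\[
\eta\mu^2\le2^{1-s}s^{6\sqrt s}\mu\mu'+s^{-s/2}\mu .
\]
The last term is at most $\eta\mu^2/2$, and~\eqref{eq:growth} follows.

Suppose that $\mu_j(\theta)\ge s^{-s/4}$, and apply~\eqref{eq:growth} $\lceil\log_2s\rceil$ times. The parameter grows by a factor $1+o(1)$, so it stays below $\bar\theta$. But $\mu_j$ reaches $s^{s/4}>1$, which is impossible. Hence $\mu_j(\theta)<s^{-s/4}$, and~\eqref{eq:area} completes the proof.
\end{proof}

The next lemma compares an arbitrary set with a slightly larger flat. A random affine map creates collisions. Their cost is charged to a derivative, which a small amount of extra noise then absorbs.

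\begin{lemma}\label{lem:transfer}
For all non-empty $S\subseteq\F_2^m$, all $j$ and all $\theta,\lambda\in(0,1)$,
\[
D(S,\lambda\theta)\le D(\F_2^j,\theta)+|S|\,\lambda^{2^j/|S|}.
\]
\end{lemma}
\begin{proof}
Abbreviate $D(T)\coloneqq D(T,\theta)$ and $\nu\coloneqq|S|/2^j$. For $\bx\in T\subseteq S$ put
\[
\partial_\bx D(T)\coloneqq D(T)-D(T\setminus\{\bx\})=\ln2-H(Y_\bx\mid Y_{T\setminus\{\bx\}}),
\]
which is non-negative. Let $A:\F_2^m\to\F_2^j$ be a uniform affine map, and let $E$ be the set of points of $T$ that share their image with another point of $T$. Each point lies in $E$ with probability at most $\nu$.

For fixed $A$, the map is injective on $T\setminus E$. Writing $f=f_0+h\circ A$ as in Definition~\ref{def:fold}, we can generate $Y_{T\setminus E}$ from a noisy uniform word of $\cL_j$, by a procedure that maps uniform inputs to uniform outputs. Thus $D(T\setminus E)\le D(\F_2^j)$. Moreover, $H(Y_E\mid Y_{T\setminus E})\ge\sum_{\bx\in E}H(Y_\bx\mid Y_{T\setminus\{\bx\}})$, so
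\[
D(T)-D(T\setminus E)\le\sum_{\bx\in E}\partial_\bx D(T).
\]
Averaging over $A$ gives
\begin{equation}\label{eq:collision}
D(T)\le D(\F_2^j)+\nu\sum_{\bx\in T}\partial_\bx D(T).
\end{equation}
Now let $T$ contain each point of $S$ independently with probability $\lambda$, and put $F(\lambda)\coloneqq\E D(T)-D(\F_2^j)$. Differentiation gives $\lambda F'(\lambda)=\E\sum_{\bx\in T}\partial_\bx D(T)$. By~\eqref{eq:collision}, $F\le\nu\lambda F'$, so $\lambda^{-1/\nu}F(\lambda)$ is non-decreasing. Hence $F(\lambda)\le\lambda^{1/\nu}F(1)\le\lambda^{1/\nu}|S|$.

Replacing the symbols outside $T$ by uniform signs turns the parameter $\theta$ into $\lambda\theta$. By convexity of the divergence, $D(S,\lambda\theta)\le\E D(T)$.
\end{proof}

\begin{lemma}\label{lem:checks}
Fix $\lambda\in(0,1)$. Uniformly over all $m$ and all $S\subseteq\F_2^m$ with $|S|\le2^{3r}$,
\[
\sum_{W\subseteq S,\ 0<|W|\le w_0}\lambda^{|W|}=o(1).
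\]
\end{lemma}
\begin{proof}
A non-empty check is the support of a word of the dual RM code, so it has size $w\ge2^{r+1}$. It suffices to show that $S$ contains at most $2^{O(w/r)}$ checks of each such size $w\le w_0$.

Fix linear forms $\ell_1,\dots,\ell_{6r}$ that separate the points of $S$. Random forms do so with positive probability. Put $\ell_0\coloneqq1$ and $i\coloneqq\lceil\log_2(r^2w)\rceil$. For an affine map $A:\F_2^m\to\F_2^i$, let $W_A$ be the set of points of $W$ that share their image with another point of $W$. For uniform $A$ we have $\E|W_A|\le w/r^2$. So we can fix $A$ such that $|W_A|\le2w/r^2$ for at least half of the checks of size $w$ in $S$.

Encode each of these checks by $W_A$ and the functions
\[
P_b(\bz)\coloneqq\sum_{\bx\in W,\ A(\bx)=\bz}\ell_b(\bx)\in\F_2,\qquad0\le b\le6r .
\]
The encoding is injective. Indeed, after the contribution of $W_A$ is removed, $P_0$ marks the fibres containing one further point of $W$, and $P_1,\dots,P_{6r}$ identify that point.

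If $h$ has degree less than $r$, then $\ell_b\cdot(h\circ A)$ is a codeword and sums to zero on $W$. So $P_b$ is orthogonal to the RM code of order $r-1$ on $\F_2^i$. For large $r$ we have $i\le2r-5\sqrt{r\ln r}$. By Hoeffding's bound, the dual of that code has dimension
\[
\sum_{d\ge r}\binom id\le2^ir^{-6}\le2wr^{-4}.
\]
The encoding therefore takes at most $(6r+1)\cdot2wr^{-4}+(3r+1)\cdot2wr^{-2}=O(w/r)$ bits.
\end{proof}

\begin{lemma}\label{lem:smooth}
For all $S\subseteq\F_2^m$, $0<\theta<\theta_1<\theta_2<1$ and $w>0$,
\[
\|L_{S,\theta}-1\|_1\le3\sqrt{\frac{D(S,\theta_2)}{(\theta_2-\theta_1)w}}+\sum_{\substack{W\subseteq S\\0<|W|\le w}}\Big(\frac\theta{\theta_1}\Big)^{|W|},
\]
where the norm refers to the uniform law.
\end{lemma}
\begin{proof}
All expectations and Fourier coefficients in this proof refer to the uniform law. Put $J\coloneqq D(S,\theta_2)/(\theta_2-\theta_1)$. By the mean value theorem, there is $\vartheta\in(\theta_1,\theta_2)$ with $\frac{\partial}{\partial\vartheta}D(S,\vartheta)\le J$. Let $L\coloneqq L_{S,\vartheta}$, and let $L^\bx$ be $L$ with the argument $y_\bx$ negated. By~\eqref{eq:density}, $\vartheta\frac{\partial}{\partial\vartheta}L=\frac12\sum_\bx(L-L^\bx)$. Using $D(S,\vartheta)=\E[L\ln L]$ and $(x-x')(\ln x-\ln x')\ge4(\sqrt x-\sqrt{x'})^2$, we obtain
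\begin{align*}
J&\ge\frac14\sum_{\bx\in S}\E\big[(L-L^\bx)(\ln L-\ln L^\bx)\big]\\
&\ge\sum_{\bx\in S}\E\big(\sqrt L-\sqrt{L^\bx}\big)^2=4\sum_{T\subseteq S}|T|\,\widehat{\sqrt L}(T)^2 .
\end{align*}
Let $g$ be the part of $\sqrt L$ of degree at most $w/2$. Then $\|g\|_2\le1$ and $\|\sqrt L-g\|_2^2\le J/(2w)$. By Cauchy-Schwarz, $\|L-g^2\|_1\le\sqrt{2J/w}$.

The function $\sqrt L$ is invariant under multiplication of its argument by codewords, so its Fourier coefficients are supported on checks. Hence those of $g^2$ are supported on checks of size at most $w$. They are bounded in absolute value by $\E g^2\le1$.

The noise operator that multiplies the coefficient of $T$ by $(\theta/\vartheta)^{|T|}$ contracts the $1$-norm and maps $L$ to $L_{S,\theta}$. Therefore
\[
\|L_{S,\theta}-1\|_1\le\|L-g^2\|_1+|\E g^2-1|+\sum_{\substack{W\subseteq S\\0<|W|\le w}}\Big(\frac\theta\vartheta\Big)^{|W|}.
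\]
Since $|\E g^2-1|\le\|L-g^2\|_1$ and $\vartheta>\theta_1$, the claim follows.
\end{proof}

\end{document}
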